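\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Var}{\bm{Var}}

\title{Counterfactual Risk Minimization:\\ A Short Proof of the Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the variance-sensitive generalization bound of Swaminathan and Joachims for learning from logged bandit feedback. The original proof rests on the uniform empirical Bernstein inequality of Maurer and Pontil, and through it on Bennett's inequality and a concentration theorem for self-bounding functions. The only concentration inequality in our proof is Hoeffding's bound for a sum with random signs. We apply it to the weighted loss and to its square, and average over a ghost sample following Panchenko. An algebraic identity then produces the sample variance. The constants $18$ and $15$ of the original bound drop to $4$ and $8$, and the result holds for every sample size $n\ge2$.
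\end{abstract}

\section{Introduction}
\label{sec:intro}

The logs of an interactive system record a loss only for the action that the system took. Importance weighting turns such logs into a risk estimate for any other policy, but the accuracy of the estimate varies greatly from one policy to the next. \citet{SJ15} therefore proposed Counterfactual Risk Minimization (CRM), which penalizes each policy by the standard error of its estimate. Their Theorem~1 justifies the penalty: uniformly over a class of policies, it bounds the true risk in terms of the estimate, its sample variance and a covering number.

We revisit the proof of this theorem. The original argument rescales the weighted losses to $[0,1]$ and appeals to Theorem~6 of \citet{MP09}, which contains all of the difficulty. The sample variance is not a sum of independent terms, and much of their work goes into proving that it concentrates.

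Our approach avoids that task. Symmetrization naturally measures deviations on the scale $s$, the root mean square difference between a logged value and a fresh one. If the fresh value were drawn from the log itself, $s^2$ would be exactly twice the empirical variance. The error in this substitution involves only the deviations of the first two moments, and symmetrization bounds both in terms of the same $s$. This gives a quadratic inequality for $s$, and solving it proves the theorem.

Section~\ref{sec:related} describes earlier arguments and the ideas we take from them. Section~\ref{sec:setting} fixes notation. Section~\ref{sec:bound} states the bound, proves it and compares the two proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Two lines of work lead to our proof. The first concerns empirical Bernstein inequalities. For a single bounded variable, \citet{AMS09} apply Bernstein's inequality to the variable and to its squared deviation. The idea of using one inequality on two moments is thus not new. Supermartingale arguments give sharp bounds for a single mean \citep{WR24}. Such results extend to finite classes by a union bound, but the cover in the CRM bound depends on the sample, so more is needed. \citet{MP09} supply it by combining concentration of the sample variance with the double-sample method of \citet{VC71}. Theirs is the simplest earlier proof of the full statement that we know. \citet{Bottou13} had already applied their theorem to counterfactual estimates, and recent work still quotes it with its original constants \citep[e.g.,][]{Haimovich26}.

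The second line concerns self-normalized deviations. The closest in method is \citet{Panchenko03}. His Lemma~1 and Corollary~1 remove a ghost sample by convexity, and Step~2 below reproduces that argument. The scale $s$ is also his. His uniform bounds allow unbounded functions, and they involve the true variance along with the sample variance. \citet{KS19} prove related PAC-Bayesian bounds, which for bounded losses they make fully empirical in terms of the uncentered second moment. \citet{Portier26} uses Jensen's inequality and random signs to give elementary relative deviation bounds, normalized by the true or empirical mean. The CRM bound, in contrast, needs the centered sample variance alone. \citet{Jin22} treat policy learning without clipping by self-normalization, with the Natarajan dimension as the measure of capacity.

What we add is the observation that Panchenko's argument, run on $f$ and $f^2/2$ with a \emph{common} normalizer, eliminates the true variance by itself, through identity~\eqref{eq:identity} below.

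\section{Learning Setting: Clipped Estimates from Logged Feedback}
\label{sec:setting}

We use the setting of \citet{SJ15}. A policy $h$ assigns probability $h(y\mid x)$ to the output $y$ on the input $x$. Inputs come from a fixed distribution, the loss satisfies $\delta(x,y)\in[-1,0]$, and the risk of $h$ is
\[
R(h)=\E_x\,\E_{y\sim h(\cdot\mid x)}[\delta(x,y)].
\]
The log consists of $n$ independent pairs $z_i=(x_i,y_i)$ with $y_i\sim h_0(\cdot\mid x_i)$, together with their losses and propensities. For a clipping level $M>0$, put
\[
u_h(x,y)=\delta(x,y)\min\Big\{M,\frac{h(y\mid x)}{h_0(y\mid x)}\Big\}\in[-M,0].
\]
Pairs with $h_0(y\mid x)=0$ are never logged, and $u_h$ may take any value in $[-M,0]$ there. The risk estimate and the sample variance are
\[
\hat R^M(h)=\frac1n\sum_{i=1}^n u_h(z_i),\qquad
\Var_h(u)=\frac1{n-1}\sum_{i=1}^n\big(u_h(z_i)-\hat R^M(h)\big)^2 .
\]

\paragraph{Capacity.}
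A policy class $\Hyp$ gives the class $\F_\Hyp=\{f_h=1+u_h/M: h\in\Hyp\}$ of functions with values in $[0,1]$. Its capacity $N=\mathcal N_\infty(1/n,\F_\Hyp,2n)$ is the least integer with the following property. For any $2n$ points there is a set of at most $N$ members of $\F_\Hyp$, called a \emph{cover}, such that each $f\in\F_\Hyp$ is within $1/n$ of some member of the cover at all $2n$ points. We take $N$ finite, since otherwise the bound is vacuous.

As usual, and as in \citet{MP09}, suprema over the class are taken to be measurable. This is automatic for countable classes, and we need it only for the variable $T$ below.

\section{Generalization Bound: Two Moments, One Normalizer}
\label{sec:bound}

Inequality~\eqref{eq:original} below is Theorem~1 of \citet{SJ15}, who state it for $n\ge16$.

\begin{theorem}
\label{thm:main}
Let $n\ge2$ and $0<\gamma<1$, and put $L=\log(2eN/\gamma)$. With probability at least $1-\gamma$, every $h\in\Hyp$ satisfies
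\begin{equation}
\label{eq:main}
R(h)\le\hat R^M(h)+\sqrt{\frac{4\,\Var_h(u)\,L}{n}}+\frac{M(4L+8)}{n}.
\end{equation}
In particular, on the same event and with $\mathcal Q=\log(10N/\gamma)$,
\begin{equation}
\label{eq:original}
R(h)\le\hat R^M(h)+\sqrt{\frac{18\,\Var_h(u)\,\mathcal Q}{n}}+\frac{15M\mathcal Q}{n-1}.
\end{equation}
\end{theorem}

We will use the inequality of \citet{Hoeffding63} for independent uniform signs $\sigma_i$: for $c\in\mathbb R^n$ and $t\ge0$,
\begin{equation}
\label{eq:signs}
\Pr\Big(\sum_i\sigma_ic_i>\sqrt{2t}\,\|c\|_2\Big)\le e^{-t}.
\end{equation}
This is trivial for $c=0$. Otherwise it follows from Markov's inequality and $\E e^{\lambda\sum_i\sigma_ic_i}=\prod_i\cosh(\lambda c_i)\le e^{\lambda^2\|c\|_2^2/2}$, with $\lambda=\sqrt{2t}/\|c\|_2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\F=\F_\Hyp$, $Pf=\E f(z_1)$ and $P_nf=\frac1n\sum_if(z_i)$. Let the ghost sample $z_1',\dots,z_n'$ be an independent copy of the log. For $f\in\F$ and $k\in\{1,2\}$, define
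\[
D_k(f)=\frac1n\sum_{i=1}^n\frac{f(z_i')^k-f(z_i)^k}{k},\qquad
\rho(f)=\Big(\frac1n\sum_{i=1}^n\big(f(z_i')-f(z_i)\big)^2\Big)^{1/2}.
\]
Both maps $w\mapsto w^k/k$ are $1$-Lipschitz on $[0,1]$, so $D_k(f)\le\rho(f)$ by Cauchy--Schwarz. Hence there is a least $T\in[0,n/2]$, depending on the two samples, such that
\begin{equation}
\label{eq:T}
D_k(f)\le\sqrt{2T/n}\;\rho(f)+4/n\qquad\text{for all }f\in\F,\ k\in\{1,2\}.
\end{equation}

\medskip\noindent\textbf{Step 1: Swap the pairs.}
We claim that
\begin{equation}
\label{eq:tail}
\Pr(T>t)\le2Ne^{-t}\qquad\text{for all }t\ge0.
\end{equation}
Since $T\le n/2$, we may assume that $a=\sqrt{2t/n}\le1$. Exchanging each $z_i$ with $z_i'$ according to an independent fair coin preserves the joint law of the samples. It therefore suffices to prove \eqref{eq:tail} with the $2n$ points fixed and only the swaps random. Choose a cover for these points. It remains a cover after any swaps, and $\rho$ does not change.

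If $T>t$, then $D_k(f)>a\rho(f)+4/n$ for some $f$ and $k$. Let $g$ be a member of the cover within $1/n$ of $f$. The Lipschitz property gives $D_k(g)\ge D_k(f)-2/n$, and the triangle inequality gives $\rho(g)\le\rho(f)+2/n$. Thus
\[
D_k(g)>a\rho(f)+2/n\ge a\rho(g).
\]
For each fixed $g$ and $k$, the swaps make $nD_k(g)$ a sum $\sum_i\sigma_ic_i$ with fixed coefficients, and $\|c\|_2\le\sqrt n\,\rho(g)$ by the Lipschitz property. By \eqref{eq:signs}, the event $D_k(g)>a\rho(g)$ has probability at most $e^{-t}$. There are at most $2N$ pairs $(g,k)$, which proves \eqref{eq:tail}.

\medskip\noindent\textbf{Step 2: Average over the ghost sample.}
Let $\E'$ denote expectation over the ghost sample alone. By Markov's inequality, Jensen's inequality and \eqref{eq:tail},
\[
\Pr(\E'T>L)\le\E\,(\E'T-L+1)_+\le\E\,(T-L+1)_+\le\int_{L-1}^\infty2Ne^{-t}\,dt=\gamma .
\]
Fix a log with $\E'T\le L$. The rest of the proof is deterministic. Take any $f\in\F$, and put $\varepsilon=\sqrt{2L/n}$ and $s=(\E'[\rho(f)^2])^{1/2}$. By Cauchy--Schwarz, $\E'[\sqrt T\rho(f)]\le\sqrt L\,s$. Applying $\E'$ to \eqref{eq:T} for $k=1$ and $k=2$ therefore gives
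\begin{equation}
\label{eq:moments}
Pf-P_nf\le\varepsilon s+4/n,\qquad Pf^2-P_nf^2\le2\varepsilon s+8/n .
\end{equation}

\medskip\noindent\textbf{Step 3: Solve for $s$.}
Let $v(f)=P_nf^2-(P_nf)^2$. Expanding the square in $\rho(f)^2$ gives $s^2=Pf^2-2(Pf)(P_nf)+P_nf^2$, that is,
\begin{equation}
\label{eq:identity}
s^2=2v(f)+(Pf^2-P_nf^2)-2(P_nf)(Pf-P_nf).
\end{equation}
Suppose that $Pf\ge P_nf$. Since $P_nf\ge0$, we may drop the last term, and \eqref{eq:moments} gives $s^2\le2v(f)+2\varepsilon s+8/n$. Completing the square,
\[
s\le\varepsilon+\sqrt{2v(f)}+\sqrt{\varepsilon^2+8/n}.
\]
Insert this in the first inequality of \eqref{eq:moments} and use $\varepsilon\sqrt{\varepsilon^2+8/n}\le\varepsilon^2+4/n$ to get
\begin{equation}
\label{eq:general}
Pf-P_nf\le\varepsilon\sqrt{2v(f)}+2\varepsilon^2+\frac8n=\sqrt{\frac{4v(f)L}{n}}+\frac{4L+8}{n}.
\end{equation}
If $Pf<P_nf$, then \eqref{eq:general} is trivial. So it holds for every $f\in\F$.

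\medskip\noindent\textbf{Step 4: Return to policies.}
Because $\delta\le0$, clipping can only raise the expected loss:
\[
R(h)=\E_x\sum_y\delta(x,y)\,h(y\mid x)\le\E_x\sum_y\delta(x,y)\min\{Mh_0(y\mid x),\,h(y\mid x)\}=Pu_h,
\]
with integrals in place of sums if the policies are densities. Hence $R(h)-\hat R^M(h)\le M(Pf_h-P_nf_h)$. Also $M^2v(f_h)=\frac{n-1}{n}\Var_h(u)\le\Var_h(u)$, so multiplying \eqref{eq:general} by $M$ gives \eqref{eq:main}. Finally, $L\le\mathcal Q$ and $2<\log10\le\mathcal Q$. Thus $4L+8\le8\mathcal Q$, and \eqref{eq:original} follows.
\end{proof}

\subsection{What has been removed?}

Steps 1--3 apply to any class of $[0,1]$-valued functions of i.i.d.\ data. Inequality~\eqref{eq:general} therefore also proves Theorem~6 of \citet{MP09}, with smaller constants. Both proofs use a ghost sample, random swaps and a cover. Table~\ref{tab:compare} lists what each needs beyond these.

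\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. The constants are those in the positions of $18$, $15$ and $10$ in \eqref{eq:original} and in the definition of $\mathcal Q$.}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{p{0.25\textwidth}p{0.37\textwidth}p{0.27\textwidth}}
\hline
 & \citet{MP09} & This proof\\
\hline
Concentration tools & Bennett's inequality; both tails for self-bounding functions \citep{Maurer06} & Inequality \eqref{eq:signs}\\[3pt]
Sample variance & A fourth-moment lemma, then confidence bounds in both directions & Identity \eqref{eq:identity}\\[3pt]
Ghost sample step & An empirical Bernstein bound for one function, proved first & Jensen and Cauchy--Schwarz\\[3pt]
Events per cover member & Five & Two\\[3pt]
Constants & $18,\ 15,\ 10$ & $4,\ 8,\ 2e$\\
\hline
\end{tabular}
\end{table}

\subsection{Which covers suffice?}

The closeness of $g$ to $f$ enters only through the two comparisons in Step~1, and these hold under a weaker assumption. Write $r_i$ and $r_i'$ for the values of $f-g$ at $z_i$ and $z_i'$, and assume only that $\frac1{2n}\sum_i(r_i^2+r_i'^2)\le1/n^2$. This condition is invariant under swaps, and it implies
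\[
|D_k(f)-D_k(g)|\le\frac1n\sum_i(|r_i|+|r_i'|)\le\frac2n,\qquad
|\rho(f)-\rho(g)|^2\le\frac1n\sum_i(r_i'-r_i)^2\le\frac4{n^2}.
\]
So Theorem~\ref{thm:main} remains true when $N$ is defined using root mean square distance on the $2n$ points. That covering number is never larger than $\mathcal N_\infty(1/n,\F_\Hyp,2n)$.

\section{Conclusion}
\label{sec:conclusion}

The generalization bound behind CRM follows from Hoeffding's inequality for random signs, one averaging step and a quadratic inequality. The first two moments of a bounded loss can be controlled with the same normalizer, and their deviations in turn tie that normalizer to the sample variance. No separate concentration result for the variance is needed.

\begin{thebibliography}{99}

\bibitem[Audibert et~al.(2009)]{AMS09}
J.-Y. Audibert, R.~Munos and C.~Szepesv\'ari.
Exploration--exploitation tradeoff using variance estimates in multi-armed bandits.
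\emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

\bibitem[Bottou et~al.(2013)]{Bottou13}
L.~Bottou, J.~Peters, J.~Qui\~nonero-Candela, D.~X. Charles, D.~M. Chickering, E.~Portugaly, D.~Ray, P.~Simard and E.~Snelson.
Counterfactual reasoning and learning systems: The example of computational advertising.
\emph{Journal of Machine Learning Research}, 14:3207--3260, 2013.

\bibitem[Haimovich et~al.(2026)]{Haimovich26}
D.~Haimovich, F.~Linder, L.~Perini, N.~Tax and M.~Vojnovic.
On the convergence of multicalibration gradient boosting.
arXiv:2602.06773, 2026.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jin et~al.(2022)]{Jin22}
Y.~Jin, Z.~Ren, Z.~Yang and Z.~Wang.
Policy learning ``without'' overlap: Pessimism and generalized empirical Bernstein's inequality.
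arXiv:2212.09900, 2022.

\bibitem[Kuzborskij and Szepesv\'ari(2019)]{KS19}
I.~Kuzborskij and C.~Szepesv\'ari.
Efron--Stein PAC-Bayesian inequalities.
arXiv:1909.01931, 2019.

\bibitem[Maurer(2006)]{Maurer06}
A.~Maurer.
Concentration inequalities for functions of independent variables.
\emph{Random Structures \& Algorithms}, 29:121--138, 2006.

\bibitem[Maurer and Pontil(2009)]{MP09}
A.~Maurer and M.~Pontil.
Empirical Bernstein bounds and sample variance penalization.
In \emph{COLT}, 2009. arXiv:0907.3740.

\bibitem[Panchenko(2003)]{Panchenko03}
D.~Panchenko.
Symmetrization approach to concentration inequalities for empirical processes.
\emph{Annals of Probability}, 31(4):2068--2081, 2003.

\bibitem[Portier(2026)]{Portier26}
F.~Portier.
A uniform relative deviation inequality for VC-subgraph classes.
arXiv:2607.11719, 2026.

\bibitem[Swaminathan and Joachims(2015)]{SJ15}
A.~Swaminathan and T.~Joachims.
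Counterfactual risk minimization: Learning from logged bandit feedback.
In \emph{ICML}, 2015. arXiv:1502.02362.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\bibitem[Waudby-Smith and Ramdas(2024)]{WR24}
I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B}, 86(1):1--27, 2024.

\end{thebibliography}
\end{document}
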